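# Gaussian width lower bounds for hyperbolic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $u,u'$ be independent copies of a random unit vector, and let $q\ge4$ be even. A set that contains the support of $u$ and has a hyperbolic lift of degree at most $2^q$, in any number of variables, has Gaussian width at least $c\,(q\|\langle u,u'\rangle\|_{L^q})^{-1/2}-1$. The proof shows that pseudo-calibration with small overlaps is positive in every hyperbolicity cone of that degree. Low-degree hardness of a Gaussian additive model with unit signals therefore gives lower bounds for hyperbolic relaxations, up to a factor $O(q)$ in signal strength. For fixed $r\ge3$ and $\delta>0$, approximating the nuclear norm on $(\mathbb R^N)^{\otimes r}$ within $N^{(r-2)/4-\delta}$ requires degree $\exp(N^{\Omega(1)})$. The width bound has the optimal power of $N$ for even $r$, for separable states, and for sparse principal components.

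## 1 Introduction

A real homogeneous polynomial $p$ of degree $d\ge1$ on a finite-dimensional space $V$ is hyperbolic in direction $z_0$ if $p(z_0)>0$ and $t\mapsto p(tz_0-h)$ has only real roots for each $h\in V$. Its hyperbolicity cone $K$ consists of those $h$ for which the roots are nonnegative. This cone is closed and convex, and any interior point can replace $z_0$ [5]. We use $\preceq$ for the order it defines.

A hyperbolic lift of degree $d$ of $Q\subseteq\mathbb R^n$ is a representation

$$Q=\pi(K\cap L),$$

with $L$ an affine subspace and $\pi$ an affine map. The dimension of $V$ is unrestricted. An $m\times m$ semidefinite constraint has degree $m$, a Lorentz cone of any dimension has degree two, and degrees add under products.

Throughout, $x$ is a standard Gaussian vector. For a probability measure $\mu$ on the unit sphere, independent $u,u'\sim\mu$, and even $q$, put

$$\operatorname{gw}(Q)=\mathbb E\sup_{y\in Q}\langle x,y\rangle,\qquad \beta_q(\mu)=\big(\mathbb E\langle u,u'\rangle^q\big)^{1/q}.$$

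**Theorem 1.1** (Width of hyperbolic relaxations)**.** *There is an absolute constant $c>0$ with the following property. Let $q\ge4$ be even, and let $Q$ contain the support of $\mu$. If $Q$ has a hyperbolic lift of degree at most $2^q$, then*

$$\operatorname{gw}(Q)\ge W-1,\qquad W=\frac{c}{\sqrt{q\,\beta_q(\mu)}}.$$

*If $W\ge1$, then also $\sup_{y\in Q}\langle x,y\rangle\ge W$ with probability at least $3/4$.*

The degree-$q$ advantage for distinguishing $x+\sigma u$ from $x$ has square $\sum_{l\le q}\sigma^{2l}\,\mathbb E\langle u,u'\rangle^l/l!$, a sum of nonnegative terms [11]. If the advantage is at most $2^q$, the last term gives $\sigma^2\beta_q\le4q$, so $W\ge c\sigma/(2q)$. Thus hyperbolic programs of degree $2^q$, with a fixed feasible set and objective $x$, certify no bound better than the low-degree threshold by more than a factor $O(q)$.

Liu [15, Theorem 6.1] showed that the nuclear-norm epigraph of $N\times N$ matrices has minimum closed hyperbolic lift degree $N+1$. For $N\times N\times N$ tensors, Theorem 5.1 gives degree $\exp(\Omega(N^{1/5}))$, even for constant-factor approximation. For the cut polytope, Corollary 4.3 gives degree $\exp(\Omega((n/\log^2n)^{1/3}))$.

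Since $\beta_q\ge n^{-1/2}$, the bound $W$ is always $O(n^{1/4})$. We do not decide whether some symmetric bodies force John's factor $\sqrt n$ on hyperbolic lifts, and we do not treat lifts by duals of hyperbolicity cones.

**Comparison with prior bounds.** Chains of faces [20], sparsification functions [21] and barrier parameters [15] bound hyperbolic lift degree from below. None of these bounds can exceed the dimension of the target cone.

Lee, Raghavendra and Steurer [12] proved stretched-exponential bounds for semidefinite lifts. Recent work gives exponential bounds for matching and constraint satisfaction [17, 10, 22], and lower bounds for separable states [6]. These results concern matrix size. They do not transfer to hyperbolic degree, since a hyperbolicity cone may have no semidefinite lift [16]. For tensor and sparse principal components, the powers of $N$ in Section 5 were known for the sum-of-squares hierarchy [8, 18].

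Our feasible point is the pseudo-calibration of Barak et al. [1], which Brown-Cohen and Raghavendra [3] used against general linear programs. Our dual test vectors are related to Saunderson's hyperbolic certificates [19]. The continuation in a spectral shift is modeled on proofs of local laws for random matrices [2].

## 2 Traces from a hyperbolic barrier

For $z\in\operatorname{int}K$ and $h\in V$, the eigenvalues $\lambda_1,\dots,\lambda_d$ of $h$ at $z$ are the roots of $p(\lambda z-h)$. The seminorm $\|h\|_z=\max_i|\lambda_i|$ is the least $t\ge0$ with $-tz\preceq h\preceq tz$. Extend it to the complexification $V_{\mathbb C}$ by

$$\|v\|_z=\inf\Big\{\sum_j|c_j|\,\|v_j\|_z: v=\sum_jc_jv_j,\ c_j\in\mathbb C,\ v_j\in V\Big\}.$$

With $\phi=-\log p$, define

$$\tau_j(h_1,\dots,h_j;z)=\frac{(-1)^j}{(j-1)!}D^j\phi(z)[h_1,\dots,h_j].$$

This form is rational in $z$, with poles only where $p(z)=0$, so complex arguments are allowed. We write $h^j$ for $j$ copies of $h$ and $\tau_j(h;z)=\tau_j(h^j;z)$. The factorization $p(z-th)=p(z)\prod_i(1-t\lambda_i)$ gives $\tau_j(h;z)=\sum_i\lambda_i^j$.

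A real polynomial $f(\lambda)=\sum_jf_j\lambda^j$ defines a linear functional $f(h;z)$ by

$$\langle v,f(h;z)\rangle=\sum_jf_j\,\tau_{j+1}(v,h^j;z).$$

**Lemma 2.1.** *Let $h$ have eigenvalues $\lambda_i$ at $z\in\operatorname{int}K$. Then*

$$\langle z,f(h;z)\rangle=\sum_if(\lambda_i),\qquad\langle h,f(h;z)\rangle=\sum_i\lambda_if(\lambda_i).\tag{1}$$

*If $f\ge0$ on $\mathbb R$ and $v\in K$, then*

$$0\le\langle v,f(h;z)\rangle\le\|v\|_z\sum_if(\lambda_i).\tag{2}$$

*For $v_1,\dots,v_b\in V_{\mathbb C}$ and $j\ge0$ with $j+b\ge1$, taking $0^0=1$,*

$$|\tau_{j+b}(h^j,v_1,\dots,v_b;z)|\le3^b\sum_i|\lambda_i|^j\prod_{l=1}^b\|v_l\|_z.\tag{3}$$

*Proof.* Fix $v\in V$. The Helton–Vinnikov theorem [7, 14] provides real symmetric $d\times d$ matrices $H,Y$ with

$$p(rz+sh+tv)=p(z)\det(rI+sH+tY).$$

The eigenvalues of $sh+tv$ are then those of $sH+tY$, so $\tau_m(sh+tv;z)=\operatorname{tr}(sH+tY)^m$. Comparing coefficients, $\tau_{j+b}(h^j,v^b;z)$ is the average trace of the words with $j$ letters $H$ and $b$ letters $Y$.

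For $b=1$ this gives $\langle v,f(h;z)\rangle=\operatorname{tr}(Yf(H))$. The matrix $Y$ has operator norm $\|v\|_z$, is positive semidefinite for $v\in K$, and equals $I$ for $v=z$. This proves (2) and the first identity in (1). The second follows from $\tau_{j+1}(h;z)=\sum_i\lambda_i^{j+1}$.

Hölder's inequality for Schatten norms bounds the trace of each word by $\sum_i|\lambda_i|^j\|v\|_z^b$. Polarizing in $v$ costs a factor $b^b/b!\le3^b$. Multilinearity extends the bound to complex vectors. □

**Lemma 2.2** (Complex perturbations)**.** *In the same setting, let $\zeta,\eta,v\in V_{\mathbb C}$ with $\|\zeta\|_z<1/3$, and put $\Sigma_j=\sum_i(|\lambda_i|+3\|\eta\|_z)^j$. Then $p(z+\zeta)\ne0$, and*

$$|\tau_j(h+\eta;z+\zeta)|\le\frac{\Sigma_j}{(1-3\|\zeta\|_z)^j},\qquad|\tau_{j+1}(v,(h+\eta)^j;z+\zeta)|\le\frac{3\|v\|_z\,\Sigma_j}{(1-3\|\zeta\|_z)^{j+1}},$$

*for $j\ge1$ and $j\ge0$, respectively.*

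*Proof.* The Taylor series of $\phi(z+\zeta)-\phi(z)$ is $\sum_{m\ge1}(-1)^m\tau_m(\zeta;z)/m$. By (3), it converges locally uniformly on the convex open set $\|\zeta\|_z<1/3$. By the identity theorem, its exponential times $p(z+\zeta)$ equals $p(z)$ there, so $p(z+\zeta)\ne0$. Termwise differentiation gives

$$\tau_j(h_1,\dots,h_j;z+\zeta)=\sum_{l\ge0}(-1)^l\binom{j+l-1}{l}\tau_{j+l}(h_1,\dots,h_j,\zeta^l;z).$$

Expand $h+\eta$ binomially, apply (3), and sum both binomial series. □

The next lemma is a form of the Kiefer–Wolfowitz theorem [9]. Compare [15, Lemma 4.4].

**Lemma 2.3** (Domination)**.** *For finitely many $a_i\in K$, some $e\in\operatorname{conv}\{a_i\}$ satisfies $a_i\preceq de$ for all $i$.*

*Proof.* For $\delta>0$, let $e_\delta$ maximize $p(\,\cdot+\delta z_0)$ on the convex hull, and put $z=e_\delta+\delta z_0$. First-order optimality and nonnegativity of the eigenvalues give

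$$\|a_i\|_z\le\tau_1(a_i;z)\le\tau_1(e_\delta;z)\le\tau_1(z;z)=d.$$

Take a limit point of $e_\delta$ as $\delta\downarrow0$. □

## 3 Positivity of the truncated likelihood ratio

Define $\psi_l$ and $\Gamma_j$ by

$$\exp\big(t\langle x,u\rangle-t^2|u|^2/2\big)=\sum_{l\ge0}t^l\psi_l(x,u),\qquad\Gamma_j=\sum_{l\le j}\psi_l.$$

With $\psi_{-1}=0$ and derivatives taken in $x$, the Hermite identities read

$$\partial_w\psi_l=\langle u,w\rangle\psi_{l-1},\qquad\langle x,u\rangle\psi_l=(l+1)\psi_{l+1}+|u|^2\psi_{l-1},\tag{4}$$

$$\mathbb E_x\psi_l(x,u)\psi_m(x,u')=\delta_{lm}\frac{\langle u,u'\rangle^l}{l!},\qquad\mathbb E_x\psi_l(x,u)F(x)=\mathbb E_x\frac{\partial_u^lF(x)}{l!}.\tag{5}$$

The last holds for $C^l$ functions with $F,\partial_uF,\dots,\partial_u^lF$ bounded. Fix the constants

$$\varepsilon=2^{-40},\qquad R=2^{11}/\varepsilon^2,\qquad c_0=\varepsilon/(12R^2).$$

**Theorem 3.1** (Positivity of pseudo-calibration)**.** *Let $q\ge4$ be even, $k=q-1$, and $d\le2^q$. Let $u$ be a finitely supported random vector in $\mathbb R^n$ such that*

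$$\mathbb E_u\langle u,w\rangle^q\le(c_0/q)^q\quad\text{for every }w\text{ in its support}.\tag{6}$$

*If $a_u,e\in K$ satisfy $a_u\preceq de$ for every $u$, then*

$$\mathbb P_x\big[e+\mathbb E_u\Gamma_k(x,u)a_u\in K\big]\ge1-2^{-q}.$$

The proof uses a potential that measures how fast this point moves, in its own local norm, along directions from the support of $u$. Where the potential is below one, dual test functions are analytic along those directions. Their Taylor polynomials are then almost nonnegative. Integration by parts turns this into a much smaller bound on the same potential.

We may assume $e\in\operatorname{int}K$. Indeed, the events for $e+\delta z_0$ decrease to the event for $e$ as $\delta\downarrow0$.

*The potential.* Put $\beta=c_0/q$ and $\kappa=R\beta$, so that $\kappa R=\varepsilon/(12q)$. For $s\ge1$ let

$$Z(x)=\mathbb E_u\Gamma_k(x,u)a_u,\qquad A_s(x)=se+Z(x).$$

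An index is a possibly empty sequence $\iota=((\alpha_1,w_1),\dots,(\alpha_r,w_r))$. Here the $w_i$ lie in the support of $u$, and the $\alpha_i$ are positive integers with $|\iota|=\sum_i\alpha_i\le k$. Give $\iota$ the weight $\nu_\iota=\prod_i\mathbb P[u=w_i]$. Counting compositions shows that the weights sum to $2^k$. By (4),

$$h_\iota(x):=\varepsilon\kappa^{-|\iota|}\partial_{w_1}^{\alpha_1}\cdots\partial_{w_r}^{\alpha_r}Z(x)=\mathbb E_u\,c_\iota(u)\Gamma_{k-|\iota|}(x,u)a_u,\tag{7}$$

where $c_\iota(u)=\varepsilon\kappa^{-|\iota|}\prod_i\langle u,w_i\rangle^{\alpha_i}$. Define

$$\Lambda_s(x)=\sum_\iota\nu_\iota\,\tau_q(h_\iota(x);A_s(x))$$

when $A_s(x)\in\operatorname{int}K$, and $\Lambda_s(x)=+\infty$ otherwise. Put $\Omega_s=\{\Lambda_s<1\}$ and $\chi_s=(1-\Lambda_s)_+^q$. Products with $\chi_s$ are set to zero outside $\Omega_s$.

The empty index has weight one and $h_\emptyset=\varepsilon Z$. Hence on $\Omega_s$ we have $\|Z\|_{A_s}\le1/\varepsilon$, and

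$$\|e\|_{A_s}\le\frac2{\varepsilon s},\qquad\|a_u\|_{A_s}\le\frac{2d}{\varepsilon s}.\tag{8}$$

In particular, $A_s\succeq\varepsilon se/2$ there. The closure of $\{(s,x):\Lambda_s(x)<1\}$ therefore lies in the open set where $A_s(x)\in\operatorname{int}K$. Multiplying any smooth function on that open set by $\chi_s$ gives a $C^k$ function of $(s,x)$. Its derivatives through order $k$ vanish where $\Lambda_s(x)\ge1$.

*Continuation along a direction.* Fix $s$, a point $x\in\Omega_s$, and $u$ in the support. Write $z=A_s(x)$. Let $\iota*(i,u)$ be the index obtained by appending $(i,u)$, and put

$$\omega_\iota=\max_{1\le i\le k-|\iota|}\|h_{\iota*(i,u)}(x)\|_z,\qquad\omega^q=\sum_\iota\nu_\iota\omega_\iota^q,\qquad M_\iota=\max\Big\{1,\ \omega,\ \max_i\frac{|\langle u,w_i\rangle|}\beta\Big\}.$$

Empty maxima are zero. Every nonempty index arises by appending in exactly one way. With (6), this gives

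$$\mathbb E_u\omega^q\le\Lambda_s(x)<1,\qquad\mathbb E_uM_\iota^q\le q+1.\tag{9}$$

Fix $\iota$, write $M=M_\iota$, and let $t$ be complex with $|t|\le R/M$. For every index $\iota'$, Taylor's formula gives

$$h_{\iota'}(x+tu)-h_{\iota'}(x)=\sum_{i=1}^{k-|\iota'|}\frac{(\kappa t)^i}{i!}h_{\iota'*(i,u)}(x).$$

The right side has seminorm at most $2\kappa|t|\omega_{\iota'}\le\varepsilon\omega_{\iota'}/(6qM)$. Taking $\iota'$ empty gives

$$\|A_s(x+tu)-z\|_z\le\frac1{6q}.\tag{10}$$

We apply Lemma 2.2 to these perturbations. The denominators cost at most $(1-1/(2q))^{-q-1}\le3$. Convexity gives $(a+b)^q\le3a^q+(qb)^q$ for $a,b\ge0$. Since $d\le2^q$, the sums in that lemma for the index $\iota'$ satisfy

$$\Sigma_q\le3\tau_q(h_{\iota'}(x);z)+(\omega_{\iota'}/M)^q,\qquad\Sigma_j\le d+\Sigma_q\quad(j\le q).$$

Summing over $\iota'$, the rational function $t\mapsto\Lambda_s(x+tu)$ has no pole in the disc and has modulus at most $3(3+1)=12$.

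Let $f$ have degree at most $q$ and $\sum_j|f_j|\le2$. Set

$$g(t)=\big(1-\Lambda_s(x+tu)\big)^q\,\big\langle a_u,f\big(h_\iota(x+tu);A_s(x+tu)\big)\big\rangle.$$

By Lemma 2.2 and (8), $g$ is holomorphic on $|t|\le R/M$ and bounded there by

$$B_\iota=\frac{36\,d\,13^q}{\varepsilon s}\Big(d+3\tau_q(h_\iota(x);z)+(\omega_\iota/M_\iota)^q\Big).$$

From (9) and $q\ge4$ we obtain

$$\sum_\iota\nu_\iota\,\mathbb E_uB_\iota M_\iota^q\le\frac{36\,d\,13^q}{\varepsilon s}\big((2^kd+3)(q+1)+1\big)\le\frac{2^{10q}}{\varepsilon s}.\tag{11}$$

For the last step, the bracket is at most $8^q$ and $36d\le6^q$.

*Taylor inequalities.* Write $g(t)=\sum_lg_lt^l$ and $S_m=\sum_{l\le m}g_l$. Put $j=|\iota|$, $B=B_\iota$, and $\theta=M/R$. Cauchy's estimate and the definition of $M$ give $|g_l|\le B\theta^l$ and $|c_\iota(u)|\le\varepsilon\theta^j$. Hence

$$|c_\iota(u)S_{k-j}|\le\varepsilon B\sum_{l\le k}\theta^l\le2\varepsilon BM^q.\tag{12}$$

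When $f\ge0$ on $\mathbb R$, we also have

$$|c_\iota(u)S_{k-j}|\le\varepsilon S_k+4\varepsilon B(2M/R)^q.\tag{13}$$

To prove this, first suppose $\theta\le1/2$. Then $t=1$ lies in the disc, and $A_s(x+u)\in\operatorname{int}K$ by (10). Since $q$ is even, (2) gives $g(1)\ge0$. The Taylor tails satisfy

$$|g(1)-S_{k-j}|\le2B\theta^{q-j},\qquad|g(1)-S_k|\le2B\theta^q.$$

Therefore

$$|c_\iota(u)S_{k-j}|\le\varepsilon\big(g(1)+2B\theta^q\big)\le\varepsilon\big(S_k+4B\theta^q\big).$$

If $\theta>1/2$, both $\theta^j|S_{k-j}|$ and $|S_k|$ are at most $B\sum_{l\le k}\theta^l\le2B(2\theta)^q$. This gives (13) in the remaining case.

*Integration by parts.* Consider the $C^k$ field of linear functionals

$$b(x)=\chi_s(x)\,f(h_\iota(x);A_s(x)).$$

For $x\in\Omega_s$ and small real $t$, we have $g(t)=\langle a_u,b(x+tu)\rangle$. Outside $\Omega_s$, set $S_m=0$. There are finitely many indices, so $B_\iota$ and $M_\iota$ are bounded on $\Omega_s$. Thus the derivatives of $\langle a_u,b\rangle$ along $u$ are bounded through order $k$. Equations (5) and (7) give

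$$\mathbb E_x\langle h_\iota,b\rangle=\mathbb E_{x,u}\,c_\iota(u)S_{k-j},\qquad\mathbb E_x\langle Z,b\rangle=\mathbb E_{x,u}S_k.\tag{14}$$

Put

$$I_m=\mathbb E_x\,\chi_s\tau_m(h_\iota;A_s),\qquad\mathcal E_\iota=\mathbb E_{x,u}\mathbf 1_{\Omega_s}B_\iota M_\iota^q.$$

For $f\ge0$, (2) gives $\langle Z,b\rangle\le\langle A_s,b\rangle$. Combining (13) and (14),

$$|\mathbb E_x\langle h_\iota,b\rangle|\le\varepsilon\,\mathbb E_x\langle A_s,b\rangle+4\varepsilon(2/R)^q\mathcal E_\iota.$$

Apply this to $f_\pm(\lambda)=\lambda^{q-2}(\lambda\pm\varepsilon)^2$ and add. Since

$$\lambda(f_+-f_-)=4\varepsilon\lambda^q,\qquad f_++f_-=2\lambda^q+2\varepsilon^2\lambda^{q-2},$$

the identities (1) yield

$$I_q\le\varepsilon^2I_{q-2}+4(2/R)^q\mathcal E_\iota.$$

The inequality $4\varepsilon^2\lambda^{q-2}\le\lambda^q+(2\varepsilon)^q$ then gives $I_q\le d(2\varepsilon)^q/3+6(2/R)^q\mathcal E_\iota$. Sum with weights $\nu_\iota$, using (11) and the choice of $R$:

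$$\mathbb E_x\chi_s\Lambda_s\le(8\varepsilon)^q/6+6\varepsilon^q\le(8\varepsilon)^q.$$

For $f(\lambda)=\lambda^{q-1}$, equations (12) and (14) instead give $I_q\le2\varepsilon\mathcal E_\iota$. By (11), $\mathbb E_x\chi_s\Lambda_s\le2^{11q}/s$. The geometric mean of the two bounds is

$$\mathbb E_x\chi_s\Lambda_s\le(2^{14}\varepsilon)^{q/2}s^{-1/2}.\tag{15}$$

*Removing the shift.* The definition of $\tau_q$ gives

$$\partial_s\tau_q(h;A_s)=-q\,\tau_{q+1}(e,h^q;A_s).$$

By (2) and (8), $|\partial_s\Lambda_s|\le2q\Lambda_s/(\varepsilon s)$ on $\Omega_s$. For fixed $x$, the function $(1-\Lambda_s(x))_+^{q+1}$ is $C^1$ in $s$. It tends to one as $s\to\infty$, because $\tau_q(h;A_s)=s^{-q}\tau_q(h;e+Z/s)$. It vanishes at $s=1$ if $A_1(x)\notin K$. Integrating its derivative and applying (15),

$$\mathbb P[A_1(x)\notin K]\le\frac{2q(q+1)}\varepsilon\int_1^\infty\mathbb E_x\chi_s\Lambda_s\,\frac{ds}s\le\frac{4q(q+1)}\varepsilon(2^{14}\varepsilon)^{q/2}.$$

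For $q\ge4$, we have $4q(q+1)\le4^q$ and $\varepsilon^{-1}\le\varepsilon^{-q/4}$. The last bound is at most $(2^9\varepsilon^{1/4})^q=2^{-q}$. □

*Proof of Theorem 1.1.* Write $\beta_q=\beta_q(\mu)$. It is positive, since $\mathbb E\langle u,u'\rangle^2\ge1/n$. The empirical measure of $m\ge\beta_q^{-q}$ samples has expected $q$th overlap moment at most $\beta_q^q+1/m\le2\beta_q^q$. Choose samples in $Q$ that meet this bound. Keep the points $w$ with $\mathbb E_u\langle u,w\rangle^q\le4\beta_q^q$, which carry at least half the mass. After conditioning on them,

$$\mathbb E_u\langle u,w\rangle^q\le8\beta_q^q\le(2\beta_q)^q$$

throughout the support. Thus $Tu$ satisfies (6) for $T^2=c_0/(2q\beta_q)$.

Choose $a_u\in K\cap L$ with $\pi(a_u)=u$, and take $e$ from Lemma 2.3. Then $e\in L$, and $\bar u=\pi(e)$ has norm at most one. Put

$$\ell_l(x)=\mathbb E_u\psi_l(x,Tu),\qquad\ell=\sum_{l\le k}\ell_l,\qquad y(x)=\mathbb E_u\Gamma_k(x,Tu)\,u.$$

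Suppose that $e+\mathbb E_u\Gamma_k(x,Tu)a_u\in K$ and $1+\ell>0$. Dividing this point by $1+\ell$ gives an affine combination of points of $L$. Hence

$$(\bar u+y)/(1+\ell)\in Q.$$

Let $\gamma=c_0/q$. By (5), the $\ell_l$ are orthogonal, with $\ell_0=1$ and $\mathbb E\ell_l^2\le\gamma^l/l!$ for $l\le q$. The recurrence in (4) gives

$$\langle x,y\rangle=T\sum_{l=0}^{k-1}\ell_l+\frac1T\sum_{l=1}^ql\,\ell_l.$$

Therefore $\|\ell-1\|_2^2\le2\gamma$ and, for $T\ge1$, $\|\langle x,y\rangle-T\|_2\le3T\sqrt\gamma$.

Suppose $T\ge16$. By Theorem 3.1 and Chebyshev's inequality, the cone condition and the bounds

$$|\ell-1|\le1,\qquad|\langle x,y\rangle-T|\le T/4,\qquad|\langle x,\bar u\rangle|\le T/4$$

hold together with probability at least $1-1/16-146\gamma-1/16\ge3/4$. On this event, the point above has objective value at least $T/6$. The supremum over $Q$ is always at least $\langle x,\bar u\rangle$, so $\operatorname{gw}(Q)\ge T/8-1$.

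For $T<16$, use $\operatorname{gw}(Q)\ge0$. Both claims follow with $W=T/16$. □

## 4 Sections, limits and polytopes

Let $\mathbb B$ be the Euclidean unit ball. For compact convex $P$, let $\operatorname{hd}(P)$ be the least $d$ such that, for every $\delta>0$, some set between $P$ and $P+\delta\mathbb B$ has a hyperbolic lift of degree at most $d$.

**Lemma 4.1.** *Affine maps and nonempty affine sections do not increase $\operatorname{hd}$. If the cone over $P$ has a closed hyperbolic lift of degree $d$ in the sense of [15], then $\operatorname{hd}(P)\le d$. The width bound in Theorem 1.1 holds for $Q=P$ whenever $\operatorname{hd}(P)\le2^q$.*

*Proof.* Affine images and sections of a lifted set have lifts with the same cone. The images of the approximating sets converge by continuity, and their sections converge by compactness.

A convex set contains the relative interior of its closure. Slicing a closed lift therefore gives a lifted set between $\operatorname{ri}P$ and $P$. Dilate it slightly about a point of $\operatorname{ri}P$.

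The last claim follows from $\operatorname{gw}(P+\delta\mathbb B)\le\operatorname{gw}(P)+\delta\sqrt n$. □

We use two standard estimates. The convex hull of $m$ unit vectors has width at most $\sqrt{2\log m}$. For independent uniform $v,v'\in\{\pm N^{-1/2}\}^N$ and $t\ge2$, Khintchine's inequality gives

$$\|\langle v,v'\rangle\|_{L^t}\le\sqrt{t/N}.\tag{16}$$

**Corollary 4.2.** *For $n\ge2$ and even $q\ge4$, there is a symmetric polytope $P\subset\mathbb R^n$ with $\operatorname{gw}(P)=O(\sqrt{q\log n})$ such that every $Q\supseteq P$ with a hyperbolic lift of degree at most $2^q$ satisfies*

$$\operatorname{gw}(Q)\ge c\,n^{1/4}q^{-3/4}/2-1.$$

*Proof.* Sample $n^q$ normalized sign vectors. By (16), their expected $q$th overlap moment is at most $(q/n)^{q/2}+n^{-q}$. Some sample thus has $\beta_q\le2\sqrt{q/n}$. Let $P$ be its symmetric convex hull, and apply Theorem 1.1. □

**Corollary 4.3.** *The cut polytope on $n$ vertices satisfies $\operatorname{hd}(\mathrm{CUT}_n)\ge\exp(\Omega((n/\log^2n)^{1/3}))$.*

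*Proof.* The polytope $\mathrm{CUT}_{n+1}$ is affinely isomorphic to $\mathrm{COR}_n=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^n\}$ [4]. Take $n$ large. Let $q$ be the largest even integer below $c_1(n/\log^2n)^{1/3}$, for a small constant $c_1$. Put

$$r=\lceil\log_2n\rceil,\qquad N=\lfloor n/(2r)\rfloor,\qquad b=8qr\le n/2.$$

Choose independent uniform tuples $J_1,\dots,J_N\in[b]^r$. For $y\in\{\pm1\}^b$, define $v(y)_j=N^{-1/2}\prod_{i\in J_j}y_i$, counting repetitions.

Given $y,y'$, the overlap $\langle v(y),v(y')\rangle$ averages $N$ independent signs of mean $(\langle y,y'\rangle/b)^r$. Take $y,y'$ independent and uniform. By (16) and symmetrization, the overlap has $L^{2q}$ norm at most

$$(2qr/b)^{r/2}+2\sqrt{2q/N}\le4\sqrt{q/N}.$$

Fix tuples that meet this bound. The unit vectors $v(y)\otimes v(y)$ have $\beta_q\le16q/N$. Their convex hull $P$ has width at most $\sqrt{2b}=4\sqrt{qr}$. If $\operatorname{hd}(P)\le2^q$, Lemma 4.1 gives

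$$\frac{c\sqrt N}{4q}-1\le4\sqrt{qr},$$

which fails for small $c_1$.

It remains to obtain $P$ from a face of $\mathrm{COR}_n$. Use bits $\xi_i=(1-y_i)/2$ and $Nr$ further bits $\xi_{j,l}$, subject to

$$\sum_{i\in J_j}\xi_i=\sum_{l=0}^{r-1}2^l\xi_{j,l}\qquad(1\le j\le N).$$

The sum of the squared residuals is affine in $\xi\xi^{\mathsf T}$ and nonnegative on $\mathrm{COR}_n$, so its zero set is a face. On the vertices of this face, $v(y)_j=(1-2\xi_{j,0})/\sqrt N$. Hence $v(y)\otimes v(y)$ is an affine function of $\xi\xi^{\mathsf T}$, and Lemma 4.1 applies. □

## 5 Tensor nuclear norms and separable states

### 5.1 The nuclear norm

The unit ball of the nuclear norm on $(\mathbb R^N)^{\otimes r}$ is

$$\mathcal N_{r,N}=\operatorname{conv}\{v_1\otimes\cdots\otimes v_r:|v_i|=1\}.$$

**Theorem 5.1.** *Let $r\ge3$, and let $Q\supseteq\mathcal N_{r,N}$ have a hyperbolic lift of degree $d$. For even $q\ge4$ with $d\le2^q$,*

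$$\operatorname{gw}(Q)\ge c\,N^{r/4}q^{-(r+2)/4}-1.$$

*If also $Q\subseteq\alpha\mathcal N_{r,N}$ with $\alpha\ge1$, then, for an absolute constant $c'>0$,*

$$\log_2d\ge c'\big(N^{r-2}/\alpha^4\big)^{1/(r+2)}-4.$$

*For even $r$, some superset of $\mathcal N_{r,N}$ has a lift of degree $N^{r/2}+1$ and width at most $2N^{r/4}$.*

*Width lower bound.* Take a tensor product of $r$ independent normalized sign vectors. By (16), $\beta_q\le(q/N)^{r/2}$. Apply Theorem 1.1. □

*Approximation degree.* For $\rho_i\in[-1,1]$, induction gives $1-\prod_i\rho_i\le\sum_i(1-\rho_i)$. Thus unit vectors satisfy

$$\Big|\bigotimes_iv_i-\bigotimes_iv_i'\Big|^2\le\sum_i|v_i-v_i'|^2.\tag{17}$$

The Sudakov–Fernique inequality gives $\operatorname{gw}(\mathcal N_{r,N})\le r\sqrt N$. Choose the least admissible $q$, so that $q\le\log_2d+4$. Then

$$cN^{r/4}q^{-(r+2)/4}\le2\alpha r\sqrt N.$$

Solve for $q$, noting that $(c/(2r))^{4/(r+2)}$ is bounded below uniformly in $r$. □

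*Upper bound.* Regard a tensor as an $N^{r/2}\times N^{r/2}$ matrix. The matrix nuclear-norm ball contains $\mathcal N_{r,N}$ and has width at most $2N^{r/4}$. Its matrix-fractional lift has degree $N^{r/2}+1$ [15, Section 6.1]. □

For fixed even $r$, the least width is therefore $N^{r/4-o(1)}$ at every degree budget from $N^{r/2}+1$ to $\exp(N^{o(1)})$. By Lemma 4.1, the degree bound with $\alpha=1$ also covers closed lifts of the epigraph. The universal barrier on that cone has parameter at most $N^r+1$ [13]. The equality of barrier parameter and lift degree for matrices in [15] thus becomes a stretched-exponential gap for tensors.

### 5.2 Separable states and sparse principal components

Let $\mathrm{Sep}_N$ be the convex hull of the matrices $vv^*\otimes ww^*$, for unit $v,w\in\mathbb C^N$. We view it in the real space of Hermitian matrices with the Frobenius inner product. For $1\le s\le N$, let $\mathcal S_{N,s}\subset\mathbb R^{N\times N}$ be the convex hull of the matrices $vv^{\mathsf T}$, for unit $v$ with at most $s$ nonzero entries.

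**Corollary 5.2.** *Let $q\ge4$ be even, and let $Q$ have a hyperbolic lift of degree at most $2^q$. For an absolute constant $c''>0$,*

$$\operatorname{gw}(Q)\ge c''N/q^{3/2}-1\qquad\text{if }Q\supseteq\mathrm{Sep}_N,$$

$$\operatorname{gw}(Q)\ge c''\min\{\sqrt N/q,\ s/q^{3/2}\}-1\qquad\text{if }Q\supseteq\mathcal S_{N,s}.$$

*Lifts of degree at most $2N^2$ attain widths $O(N)$ and $O(\min\{\sqrt N,s\sqrt{\log(2N)}\})$, respectively. The sets themselves have widths $O(\sqrt N)$ and $O(\sqrt{s\log(2N/s)})$.*

*Proof.* For separable states, take $v,w$ to be independent normalized sign vectors. Then (16) gives $\beta_q\le(2q/N)^2$, and Theorem 1.1 applies. The set of all states has a determinant lift of degree $N^2$. Since $\|vv^*-v'v'^*\|_F^2\le2|v-v'|^2$, the Sudakov–Fernique inequality bounds its width by $2N$. Together with (17), the same comparison gives $\operatorname{gw}(\mathrm{Sep}_N)\le4\sqrt N$.

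For sparse vectors, take $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates. In each block, place one entry $\pm s^{-1/2}$ with uniform position and sign. Then $s\langle v,v'\rangle$ is a sum of independent symmetric variables bounded by one, with total variance at most $2s^2/N$. Bernstein's inequality gives

$$\|\langle v,v'\rangle\|_{L^{2q}}=O\big(\sqrt{q/N}+q/s\big).$$

Thus $\beta_q=O(q/N+q^2/s^2)$ for $vv^{\mathsf T}$, and Theorem 1.1 gives the lower bound.

The upper bounds come from the nuclear-norm ball and the entrywise $\ell_1$ ball of radius $s$. These have lifts of degrees $N+1$ and $2N^2$. Finally, on each support the Gaussian spectral norm is $1$-Lipschitz with mean at most $2\sqrt s$. Gaussian concentration and a union bound over supports give the width of $\mathcal S_{N,s}$. □

**Acknowledgment.** This manuscript was written by an AI model. Its proofs have not been independently refereed or machine-checked.
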